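\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defn}[prop]{Definition}
\newtheorem{example}[prop]{Example}
\newtheorem{remark}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GW}{\mathsf{GW}_{\mathsf{C}}}
\newcommand{\coup}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\widehat{D}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\newcommand{\para}[1]{\vspace{2mm}\noindent\textbf{#1}}

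\title{Sharp Sample Approximation for Parametric Families of Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
G\'omez, Ma, Needham and Wang showed that the parameterized Gromov--Wasserstein distance between two random network models can be estimated from $N$ sampled networks, with error at most the sum of the sampling errors of the two models. We replace the sum, in expectation, by twice the minimum, plus a remainder that also depends on only one of the models. The remainder measures how much is gained by fitting the alignment of nodes to the sample. When one model has $m$ nodes and the other is arbitrary, we show that the worst-case order of this gain is $(\log m/N)^{1/\max\{4,\,p+2q\}}$, up to powers of $\log N$. The upper bound holds for all $m$, the lower bound for $N^4\le m\le 2^N$, and both hold for all finite exponents $p,q$. As a consequence, the known rate $N^{-1/n^2}$, where $n$ is the larger number of nodes, improves to $N^{-1/m^2}$ for the distance and to $N^{-\min\{p,q,2\}/m^2}$ for its $q$-th power, provided that $m$ exceeds a threshold depending on $p$ and $q$. Both rates are sharp.
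\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\para{Motivating examples.}
Suppose that we observe independent networks from a large system and wish to compare them with networks generated by a small reference model. The observations could be connectivity graphs recorded at a fine resolution, or random metrics on a continuous shape. Two questions arise:
\begin{itemize}[leftmargin=*]
\item \textbf{Models of unequal size.} Learning the law of the large model may take an enormous number of samples. Can its distance to the small model be estimated with far fewer?
\item \textbf{Spurious alignments.} The comparison searches over all ways of aligning the two node sets. Can this search make two different models appear close on the sample?
\end{itemize}

\para{Parameterized Gromov--Wasserstein distance.}
We study these questions for the distance introduced by G\'omez, Ma, Needham and Wang~\cite{GMNW}, which builds on the Gromov--Wasserstein (GW) distances of \cite{Memoli,CM}. A random network model $\cX$ consists of a probability space $(X,\mu_X)$ of nodes and a law $\nu_X$ on kernels $X\times X\to\R$. The distance between two models is
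\begin{equation}\label{eqn:def}
\GW(\cX,\cY)=\frac12\inf_{\pi}\inf_{\xi}\left(\int\left(\int |s(x,x')-t(y,y')|^p\,\pi(dx\,dy)\,\pi(dx'\,dy')\right)^{q/p}\xi(ds\,dt)\right)^{1/q}.
\end{equation}
Here $\pi$ couples the node measures, and $\xi$ couples the laws of the kernels. Let $\cX_N$ and $\cY_N$ be the empirical models built from $N$ sampled kernels each. The main sampling result \cite[Theorem 4]{GMNW} states that
\begin{equation}\label{eqn:old}
|\GW(\cX_N,\cY_N)-\GW(\cX,\cY)|\le \GW(\cX_N,\cX)+\GW(\cY_N,\cY),
\end{equation}
and deduces almost sure convergence. For models with $m\le n$ nodes and $n^2>2q$, it gives the rate $N^{-1/n^2}$ \cite[Proposition 4.23]{GMNW}. Both bounds are governed by the more complicated model, and no rate is given if one node set is infinite.

\para{Adaptation to the simpler model.}
For optimal transport with a fixed cost, Hundrieser, Staudt and Munk~\cite{HSM} showed that the simpler marginal determines the empirical rate. Manole and Niles-Weed~\cite{MNW} established faster rates for smooth costs. Zhang, Goldfeld, Mroueh and Sriperumbudur~\cite{ZGMS} carried these phenomena over to Euclidean GW distances; see \cite{KW,LOW} for extensions. In those works on GW distances the nodes are sampled, whereas here the nodes are fixed and the kernels are sampled.

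The closest setting to ours is transport minimized over a family of costs \cite{HMWM,KW}. In particular, Kato and Wang~\cite{KW} separate overestimation from underestimation, and control the latter by discretizing a finite-dimensional family of costs. In \eqref{eqn:def} the family is indexed by $\pi$. It has about $mn$ parameters, or infinitely many, so that counting parameters brings back the size of the larger model.

\para{Contributions.}
Let $p,q\in[1,\infty)$, and let the kernels take values in $[0,1]$.
\begin{enumerate}[leftmargin=*,itemsep=1ex]
\item \textbf{From the sum to the minimum.} Theorem~\ref{thm:main} bounds the expected error in terms of either model alone. If one of the two models has at most $m$ nodes, it reads
\[
\E|\GW(\cX_N,\cY_N)-\GW(\cX,\cY)|\le 2\min\{\E\GW(\cX_N,\cX),\E\GW(\cY_N,\cY)\}+C\Big(\frac{\log m\log N}{N}\Big)^{\gamma},
\]
where $C$ depends only on $p,q$, and
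\begin{equation}\label{eqn:gamma}
\gamma\coloneqq\frac{1}{\max\{4,\,p+2q\}}.
\end{equation}
The last term alone bounds the expected underestimation. For every model $\cX$, finite or not, the theorem gives convergence uniformly over all $\cY$.

\item \textbf{The exact exponent of underestimation.} Theorem~\ref{thm:lower} shows that the bound on underestimation is attained up to powers of $\log N$, for every $p$ and $q$. For the choice $p=q=2$ used in the experiments of \cite{GMNW}, the exponent is $1/6$. For $p=\infty$ there is no uniform convergence (Example~\ref{ex:infty}).

\item \textbf{Sharp rates for finite node sets.} Theorem~\ref{thm:rates} replaces the larger number of nodes by the smaller one and allows the other model to be infinite. For $p=q=2$ and $m\ge3$, the rates are $N^{-1/m^2}$ for the distance and $N^{-2/m^2}$ for its square. Both are attained.
\end{enumerate}

\para{Outline.}
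Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} proves the sampling theorem by means of a covering estimate for node couplings. Section~\ref{sec:lower} constructs the models that attain the exponent $\gamma$. Section~\ref{sec:rates} derives the rates for finite node sets and lists what remains open.

\section{Preliminary Concepts and Notation}\label{sec:prelim}

\subsection{Random Measure Network Models}
Unless stated otherwise, $p,q\in[1,\infty)$ and $N,m\ge2$. The letters $c,C$ denote positive constants that depend only on $p$ and $q$ and may change between occurrences. We write $[n]=\{1,\dots,n\}$, and $\coup(\mu,\mu')$ for the set of couplings of $\mu$ and $\mu'$.

\begin{defn}[Random Measure Network Model {\cite[Section 4.4]{GMNW}}]
A \textbf{model} is a tuple $\cX=(X,\mu_X,\Omega_X,\nu_X)$, where $(X,\mu_X)$ is a Polish probability space, $\Omega_X$ is a compact subset of $L^\infty(X\times X;\mu_X\otimes\mu_X)$, and $\nu_X$ is a Borel probability measure on $\Omega_X$. The \textbf{empirical model} $\cX_N$ is obtained by replacing $\nu_X$ with the empirical measure $\hat\nu_X$ of $N$ independent samples from $\nu_X$.
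\end{defn}

Throughout, the kernels of a model take values in $[0,1]$. Any two models can be brought to this form by a common affine change of values, which multiplies their distance by a constant. The samples $s_1,\dots,s_N$ from $\nu_X$ and $t_1,\dots,t_N$ from $\nu_Y$ are independent.

For $\pi\in\coup(\mu_X,\mu_Y)$, set
\[
\dis_p(\pi,s,t)\coloneqq\|s(x,x')-t(y,y')\|_{L^p(\pi\otimes\pi)},\qquad
D_\pi(\cX,\cY)\coloneqq\inf_{\xi\in\coup(\nu_X,\nu_Y)}\|\dis_p(\pi,\cdot,\cdot)\|_{L^q(\xi)},
\]
and let $D(\cX,\cY)\coloneqq\inf_\pi D_\pi(\cX,\cY)=2\GW(\cX,\cY)$. These quantities lie in $[0,1]$. The function $D$ is a pseudometric, and the infima are attained \cite[Section 3.4]{GMNW}. We write $D_\pi,D$ for the values at $(\cX,\cY)$ and $\hD_\pi,\hD$ for the values at $(\cX_N,\cY_N)$.

The distortion is $1$-Lipschitz in each kernel, uniformly in $\pi$. Hence the suprema and infima over $\pi$ below are measurable functions of the sample.

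\subsection{Two Standard Estimates}
We use the inequalities of Hoeffding, Bernstein and McDiarmid in their usual forms~\cite{BLM}, as well as the following familiar facts about empirical transport.

\begin{lemma}\label{lem:jensen}
For each fixed $\pi$, we have $\E\hD_\pi^q\ge D_\pi^q$.
\end{lemma}

\begin{proof}
If continuous functions satisfy $\phi(s)+\psi(t)\le\dis_p(\pi,s,t)^q$, then $\hD^q_\pi\ge\int\phi\,d\hat\nu_X+\int\psi\,d\hat\nu_Y$. Take expectations and apply Kantorovich duality.
\end{proof}

\begin{lemma}\label{lem:resample}
Let $\cX$ and $\cZ$ be models. From $\cX_N$ and independent extra randomness one can generate an empirical model $\cZ_N$ of $\cZ$ such that
\[
\E\big(D(\cX_N,\cZ_N)-D(\cX,\cZ)\big)_+\le N^{-1/(2q)}.
\]
\end{lemma}

\begin{proof}
Let $(\pi,\xi)$ be optimal for $D(\cX,\cZ)$, and draw $z_i$ from the conditional law $\xi(\cdot\mid s_i)$. The pairs $(s_i,z_i)$ are independent with law $\xi$, and $D(\cX_N,\cZ_N)^q\le N^{-1}\sum_i\dis_p(\pi,s_i,z_i)^q$. The right side has mean $D(\cX,\cZ)^q$ and variance at most $1/N$. Conclude by Jensen's inequality and $|a^{1/q}-b^{1/q}|\le|a-b|^{1/q}$.
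\end{proof}

\section{Sample Approximation Governed by One Model}\label{sec:upper}

\subsection{Main Result}

\begin{defn}[Sampling Error and Alignment Remainder]
For a model $\cX$, let $\mathsf a_m(\cX)$ be the infimum of $\GW(\cX,\cZ)$ over all models $\cZ$ with at most $m$ nodes. With $\gamma$ as in \eqref{eqn:gamma}, define
\[
\mathsf e_N(\cX)\coloneqq\E\,\GW(\cX_N,\cX),\qquad
\mathsf r_N(\cX)\coloneqq\inf_{m\ge2}\left\{\mathsf a_m(\cX)+\Big(\frac{\log m\log N}{N}\Big)^\gamma\right\}.
\]
\end{defn}

If $|X|\le m$, then $\mathsf r_N(\cX)\le(\log m\log N/N)^\gamma$. If $X$ is a compact subset of a Euclidean space and the kernels are uniformly H\"older continuous, then $\mathsf a_m(\cX)$ decays polynomially, so that $\mathsf r_N(\cX)=O((\log^2N/N)^\gamma)$.

\begin{theorem}\label{thm:main}
Let $p,q\in[1,\infty)$. For all models $\cX$ and $\cY$,
\begin{align}
\E\big(\GW(\cX,\cY)-\GW(\cX_N,\cY_N)\big)_+&\le C\min\{\mathsf r_N(\cX),\mathsf r_N(\cY)\},\label{eqn:under}\\
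\E\big|\GW(\cX,\cY)-\GW(\cX_N,\cY_N)\big|&\le 2\min\{\mathsf e_N(\cX),\mathsf e_N(\cY)\}+C\min\{\mathsf r_N(\cX),\mathsf r_N(\cY)\}.\label{eqn:two}
\end{align}
For each fixed $\cX$, both bounds tend to zero as $N\to\infty$, uniformly over $\cY$.
\end{theorem}

The proof has two steps. We first show that, on any finite collection of kernels, few node couplings behave in essentially different ways. We then deduce that $\hD_\pi$ concentrates simultaneously for all $\pi$.

\subsection{Covering the Node Couplings}
The next lemma uses Maurey's empirical method~\cite{Pisier}. See \cite{Zhang} for covering bounds of this kind in the supremum norm, and \cite{AFK} for node sampling in dense assignment problems. Two features matter here. The sampled nodes of $Y$ have the same law under every coupling, so that only the nodes of $X$ have to be counted. Moreover, errors are measured after taking a square root, which gives better accuracy when the distortion is small.

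\begin{lemma}\label{lem:cover}
Suppose that $|X|\le m$. Let $P\subset\Omega_X\times\Omega_Y$ have at most $M$ elements, and let $0<\eps\le1$. There is a set $\cN\subset\coup(\mu_X,\mu_Y)$ with $\log|\cN|\le C\eps^{-2}\log m\log(4M)$ such that, for every coupling $\pi$, some $\pi'\in\cN$ satisfies
\begin{equation}\label{eqn:cover}
\max_{(s,t)\in P}\big|\dis_p(\pi,s,t)^{p/2}-\dis_p(\pi',s,t)^{p/2}\big|\le\eps.
\end{equation}
\end{lemma}

\begin{proof}
If $\bar u$ is the average of $k$ independent $[0,1]$-valued variables with mean $u$, then
\begin{equation}\label{eqn:hellinger}
\Prob\big(|\sqrt{\bar u}-\sqrt u|>a\big)\le2e^{-ka^2}.
\end{equation}
This follows from the relative entropy form of Hoeffding's inequality, since the relative entropy between Bernoulli laws with means $v$ and $u$ is at least $(\sqrt v-\sqrt u)^2$.

Fix Borel representatives of the kernels in $P$, and let $k=\lceil4\eps^{-2}\log(4M)\rceil$. For $\mathbf x=(x_i,x_i')_{i\le k}\in X^{2k}$ and $\mathbf y=(y_i,y_i')_{i\le k}\in Y^{2k}$, say that $(\mathbf x,\mathbf y)$ \emph{represents} $\pi$ if
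\[
\bigg|\Big(\frac1k\sum_{i=1}^k|s(x_i,x_i')-t(y_i,y_i')|^p\Big)^{1/2}-\dis_p(\pi,s,t)^{p/2}\bigg|\le\frac\eps2\qquad\text{for all }(s,t)\in P.
\]
By \eqref{eqn:hellinger} and a union bound, a sample from $\pi^{\otimes2k}$ represents $\pi$ with probability at least $1/2$. The set of $\mathbf y$ for which some $(\mathbf x,\mathbf y)$ represents $\pi$ therefore has $\mu_Y^{\otimes 2k}$-measure at least $1/2$.

Let $\cN$ be any finite set of couplings, no two of which satisfy \eqref{eqn:cover}. By averaging, there is a single $\mathbf y$ that works for at least half of the members of $\cN$. No pair $(\mathbf x,\mathbf y)$ represents two different members. Hence $|\cN|\le2m^{2k}$, and a maximal set of this kind has the required properties.
\end{proof}

\subsection{Uniform Concentration}
We combine Lemma~\ref{lem:cover} with the double sample argument of Vapnik and Chervonenkis~\cite{VC}.

\begin{prop}\label{prop:uniform}
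Suppose that $|X|\le m$, and let $\cY$ be arbitrary. Put $\kappa=\log m\log N/N$ and $\gamma'=\min\{1/4,\,q/(p+2q)\}$. Then
\begin{align}
\E\sup_\pi\big|\hD_\pi-(\E\hD_\pi^q)^{1/q}\big|&\le C\kappa^{\gamma},\label{eqn:unif1}\\
\E\sup_\pi\big|\hD_\pi^q-\E\hD_\pi^q\big|&\le C\kappa^{\gamma'}.\label{eqn:unif2}
\end{align}
\end{prop}

\begin{proof}
We may assume that $\kappa\le1$. Let $(s_i'),(t_i')$ be an independent copy of the sample, and let $\hD'_\pi$ be computed from it. By the inequalities of Minkowski and Jensen, the left sides of \eqref{eqn:unif1} and \eqref{eqn:unif2} are at most
\begin{equation}\label{eqn:sym}
\Big(\E\sup_\pi|\hD_\pi-\hD_\pi'|^q\Big)^{1/q}\qquad\text{and}\qquad\E\sup_\pi|\hD_\pi^q-(\hD'_\pi)^q|,
\end{equation}
respectively.

Exchange each $s_i$ with $s_i'$, and each $t_i$ with $t_i'$, according to $2N$ independent fair coins. This preserves the joint law of the samples. We now fix the $4N$ kernels, so that only the coins are random. Let $P$ consist of the at most $4N^2$ pairs formed by one of the kernels of $\cX$ and one of the kernels of $\cY$.

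For fixed $\pi$, the difference $\hD_\pi^q-(\hD_\pi')^q$ has mean zero, because reversing all coins changes its sign. Reversing one coin changes it by at most $2/N$. By McDiarmid's inequality, its absolute value exceeds $u$ with probability at most $2e^{-Nu^2/4}$. Let $\cN(\eps)$ be the set given by Lemma~\ref{lem:cover}; it does not depend on the coins. For any list of $O(\log N)$ values of $\eps\in(0,1]$, a union bound shows that, with probability at least $1-1/N$,
\begin{equation}\label{eqn:net}
|\hD_{\pi'}^q-(\hD'_{\pi'})^q|\le C\sqrt\kappa/\eps\qquad\text{for all listed $\eps$ and all }\pi'\in\cN(\eps).
\end{equation}

To prove \eqref{eqn:unif2}, let $\vartheta=\min\{1,2q/p\}$. Under \eqref{eqn:cover}, the costs $\dis_p^q$ of $\pi$ and $\pi'$ differ by at most $C\eps^\vartheta$ on $P$. On the event \eqref{eqn:net}, the second supremum in \eqref{eqn:sym} is thus at most $C(\eps^\vartheta+\sqrt\kappa/\eps)$. Taking $\eps=\kappa^{1/(2+2\vartheta)}$ gives \eqref{eqn:unif2}.

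To prove \eqref{eqn:unif1}, we let the accuracy of the net depend on the size of $\hD_\pi$. Put $\delta=\kappa^\gamma$. For each $L\in\{1,\frac12,\frac14,\dots\}$ with $L\ge\delta$, list the value
\[
\eps_L=\min\{\delta L^{p/2-1},\,\delta^{p/2}\}.
\]
Since $\delta\le L\le1$, we have
\begin{equation}\label{eqn:balance}
\delta L^{q-1}\eps_L=\min\{\delta^2L^{q+p/2-2},\,\delta^{1+p/2}L^{q-1}\}\ge\delta^{\max\{2,\,q+p/2\}}=\sqrt\kappa.
\end{equation}
Moreover, for $a,b\ge0$,
\begin{equation}\label{eqn:relative}
|a^{p/2}-b^{p/2}|\le\eps_L\quad\Longrightarrow\quad|a-b|\le C\delta(1+a/L).
\end{equation}
Indeed, if $p\ge2$, then $|a-b|\le\eps_L^{2/p}\le\delta$. If $p<2$, then the mean value theorem and $\eps_L\le L^{p/2}$ give $|a-b|\le C\eps_L\max\{a,L\}^{1-p/2}\le C\delta\max\{a/L,1\}$.

Assume \eqref{eqn:net} and fix $\pi$. We claim that $|\hD_\pi-\hD'_\pi|\le C\delta$. This is clear if both numbers are at most $\delta$. Otherwise, choose $L$ with $L/2<\max\{\hD_\pi,\hD'_\pi\}\le L$, and let $\pi'\in\cN(\eps_L)$ satisfy \eqref{eqn:cover}. By \eqref{eqn:relative} and Minkowski's inequality,
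\[
\hD_{\pi'}\le\hD_\pi+C\delta(1+\hD_\pi/L)\le\hD_\pi+C\delta\le CL.
\]
The same argument with $\pi$ and $\pi'$ exchanged now gives $|\hD_\pi-\hD_{\pi'}|\le C\delta$. Hence $|\hD_\pi^q-\hD_{\pi'}^q|\le C\delta L^{q-1}$, and likewise for the second sample. Together with \eqref{eqn:net} and \eqref{eqn:balance}, this yields
\[
(L/2)^{q-1}|\hD_\pi-\hD'_\pi|\le|\hD_\pi^q-(\hD'_\pi)^q|\le C\delta L^{q-1},
\]
which proves the claim. The first quantity in \eqref{eqn:sym} is therefore at most $(C\delta^q+1/N)^{1/q}\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By symmetry, it suffices to bound each of the two one-sided errors in terms of $\cX$. Note that $N^{-1/(2q)}\le C\mathsf r_N(\cX)$, because $\gamma<1/(2q)$.

Suppose first that $|X|\le m$. Lemma~\ref{lem:jensen} and \eqref{eqn:unif1} give
\begin{equation}\label{eqn:generalize}
\E(D-\hD)_+\le\E\sup_\pi(D_\pi-\hD_\pi)_+\le C\kappa^\gamma.
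\end{equation}
For general $\cX$, let $\cZ$ have at most $m$ nodes, and generate $\cZ_N$ from $\cX_N$ by Lemma~\ref{lem:resample}. Then $\cZ_N$ is independent of $\cY_N$, and the triangle inequality gives
\[
D-\hD\le D(\cX,\cZ)+D(\cX_N,\cZ_N)+\big(D(\cZ,\cY)-D(\cZ_N,\cY_N)\big).
\]
Thus $\E(D-\hD)_+\le2D(\cX,\cZ)+N^{-1/(2q)}+C\kappa^\gamma$. Taking the infimum over $\cZ$ and $m$ proves \eqref{eqn:under}.

For the other direction, use Lemma~\ref{lem:resample} to generate a second empirical model $\cX_N'$ of $\cX$ from $\cY_N$. Then
\[
\hD\le D(\cX_N,\cX)+D(\cX,\cX_N')+D(\cX_N',\cY_N),
\]
so that $\E(\hD-D)_+\le2\E D(\cX_N,\cX)+N^{-1/(2q)}$. Adding the two one-sided bounds proves \eqref{eqn:two}.

It remains to check convergence. The diagonal node coupling bounds $D(\cX_N,\cX)$ by the $q$-Wasserstein distance between $\hat\nu_X$ and $\nu_X$ on the compact space $\Omega_X$. Hence $\mathsf e_N(\cX)\to0$. Next, take a refining sequence of finite partitions generating the Borel sets of $X$. Averaging the kernels over products of cells of positive measure defines models whose nodes are these cells. Each averaged kernel converges to the original in $L^p$ by the martingale convergence theorem. Dominated convergence with respect to $\nu_X$ gives $\mathsf a_m(\cX)\to0$, and hence $\mathsf r_N(\cX)\to0$.
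\end{proof}

\subsection{Followup Remarks}

\begin{remark}[Computed Alignments]
The estimate \eqref{eqn:generalize} is uniform in $\pi$. It therefore applies to any coupling computed from the data, including a local optimum of the alternating algorithm in \cite[Section 5.1]{GMNW}. In expectation, the true cost of that coupling exceeds its cost on the sample by at most $C\kappa^\gamma$.
\end{remark}

Underestimation vanishes once $N$ is large compared with $\log m\log\log m$. Overestimation can persist for much longer.

\begin{example}[Erd\H{o}s--R\'enyi Model]
Let $\cX=\cY$ be the random graph $G(m,1/2)$ with uniform node measure, so that $D=0$. Fix $0<\delta<1/2$ and put $\eta_m=2^{-(1-h_2(\delta))\binom m2}$, where $h_2$ is the binary entropy. Given $\pi$ and $t$, let $\bar t(x,x')$ be the conditional mean of $t(y,y')$ under $\pi\otimes\pi$. Then
\[
\dis_p(\pi,s,t)^p\ge\frac2{m^2}\sum_{x<x'}|s(x,x')-\bar t(x,x')|.
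\]
For random $s$, the summands are independent, lie in $[0,1]$ and have mean $1/2$. The right side is thus below $\delta(1-1/m)$ with probability at most $\eta_m$. A union bound over the $N$ possible partners of each $s_i$ gives $\E\hD^q_\pi\ge(\delta(1-1/m))^{q/p}(1-N\eta_m)$. If $m\to\infty$ with $\kappa\to0$ and $N\eta_m\to0$, then \eqref{eqn:unif1} yields $\liminf\E\,\GW(\cX_N,\cY_N)\ge\delta^{1/p}/2$. This allows $N$ to be exponential in $m^2$.
\end{example}

\begin{example}[Failure for $p=\infty$]\label{ex:infty}
Let $\cX$ have two nodes of equal mass and the single kernel $s(x,x')=\mathbf 1_{x=x'}$, so that $\mathsf e_N(\cX)=0$. Let $Y=[2n]$ be uniform, with $n\ge2$. A kernel of $\cY$ equals $0$ on a uniformly chosen unordered pair of distinct nodes, and $1/2$ elsewhere. Its $\infty$-distortion is $1$ if some node of $X$ is coupled to both members of the pair, and $1/2$ otherwise.

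For every $\pi$, the first alternative holds for a fraction at least $(n-1)/(2n-1)\ge1/3$ of the pairs. Hence $D\ge2/3$. If the $N$ sampled pairs are disjoint, a balanced partition of $Y$ separates all of them, and $\hD=1/2$. For fixed $N$, this happens with probability tending to one as $n\to\infty$. So convergence is not uniform in $\cY$ when $p=\infty$.
\end{example}

\section{Optimality of the Exponent}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $p,q\in[1,\infty)$. For all $N\ge C$ and $N^4\le m\le2^N$, there are models $\cX$ and $\cY$, with finitely many nodes and kernels and with $|X|\le m$, such that
\[
\E\big(\GW(\cX,\cY)-\GW(\cX_N,\cY_N)\big)_+\ge\frac1{(\log N)^{C}}\Big(\frac{\log m}{N}\Big)^{1/\max\{4,\,p+2q\}}.
\]
\end{theorem}

The kernels of these models are indexed by the vertices of a tree with many long legs, and transport is cheapest along its edges. The node coupling can make outward transport on a leg slightly cheaper and inward transport slightly more expensive, or the reverse. In the population the two directions balance, and almost nothing is gained. In the sample each leg has a random net flow, which the node coupling can exploit.

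\subsection{Two Constructions}
The first lemma allows us to prescribe which groups of nodes are coupled. Suppose that $X=W\times X'$ and $Y=W\times Y'$ are finite and carry uniform measures. We call a coupling \textbf{block diagonal} if the two $W$-coordinates agree almost surely.

\begin{lemma}\label{lem:rigid}
Let $W=[n]\times[G]$ with $G\le2^n$, and put $\lambda=1/(16n^3)$. There is a kernel $R:W\times W\to[0,1/2]$ with the following property. For every $\pi\in\coup(\mu_X,\mu_Y)$ there is a block diagonal coupling $\pi'$ such that
\[
\dis_p(\pi',R+\lambda f,R+\lambda f')\le\dis_p(\pi,R+\lambda f,R+\lambda f')
\]
for all $f:X\times X\to[0,1]$ and $f':Y\times Y\to[0,1]$.
\end{lemma}

\begin{proof}
Label the elements of $[G]$ by distinct words in $\{0,1\}^n$. Let $R((i,g),(i',g'))$ encode the triple consisting of $i$, $i'$ and the $i'$-th bit of $g$, using $2n^2$ values spaced $1/(4n^2)$ apart.

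Let $\pi_0$ be the restriction of $\pi$ to the set where the $W$-coordinates agree, and let $1-\eps$ be its mass. The two marginals of $\pi-\pi_0$ project to the same measure on $W$. We may therefore complete $\pi_0$ to a block diagonal coupling $\pi'$. The measure $\pi_0\otimes\pi_0$ contributes equally to the $p$-th powers of the two distortions. The rest of $\pi'\otimes\pi'$ contributes at most $2\eps\lambda^p$.

We claim that, under $\pi\otimes\pi$, the two values of $R$ differ with probability at least $\eps/n$. Suppose that the first pair of nodes has different $W$-coordinates. If its $[n]$-coordinates differ, so do the values of $R$. Otherwise, its $[G]$-coordinates differ in some bit $i_0$. The values of $R$ then differ whenever the second node of $X$ has $[n]$-coordinate $i_0$, which has probability $1/n$. This proves the claim.

The event in the claim is null for $\pi_0\otimes\pi_0$, and on it the kernels differ by at least $1/(4n^2)-\lambda\ge2n\lambda$. It contributes at least $(\eps/n)(2n\lambda)^p\ge2\eps\lambda^p$.
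\end{proof}

For $K,\ell\ge2$, let $T$ be the tree formed by $K$ paths of $2\ell-1$ edges each, joined at a root $o$. We call these paths \textbf{legs}, and write $j(v)$ for the distance from a vertex $v$ to $o$. The second lemma is a multiscale embedding in the manner of Assouad~\cite{Assouad}, arranged so that all edges have exactly the same length.

\begin{lemma}\label{lem:tree}
Let $\beta\ge1$ and $A=\ell^{-1/\beta}/32$. There is an injective map $F:T\to[0,1]^{n_0}$, with $\log_2K\le n_0\le C\log K\log\ell$, and there is a number $U_0\in[1,n_0]$, such that $U(v,v')\coloneqq A^{-p}\sum_i|F_i(v)-F_i(v')|^p$ satisfies:
\begin{enumerate}
\item $U(v,v')=U_0$ if $v$ and $v'$ are adjacent;
\item $U(v,v')\ge U_0+cr^{p/\beta}$ if their distance $r$ in $T$ is odd and at least $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign distinct sign vectors $\tau_k\in\{\pm1\}^{\lceil\log_2K\rceil}$ to the legs. There is one coordinate $i=(a,h,e)$ for each position $a$ in these vectors, each $h\in\{1,2,4,\dots\}$ with $h<8\ell$, and each $e\in\{0,1\}$. For $v$ on leg $k$, put
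\[
I_i(v)=\tau_k(a)\big(\dist(j(v)-eh,4h\mathbb Z)-eh\big),\qquad F_i(v)=\tfrac12+Ah^{1/\beta-1}I_i(v).
\]
The integer $I_i$ vanishes at $o$, satisfies $|I_i|\le2h$, and changes by $\pm1$ along every edge. Hence $F_i\in[0,1]$, and (1) holds with $U_0=\sum_ih^{p(1/\beta-1)}$.

Let $v,v'$ be at distance $r\ge1$, and take $h$ with $r\le h<2r$. We claim that $|I_i(v)-I_i(v')|=r$ for some $i=(a,h,e)$. If the vertices lie on a common leg, the open interval between their depths contains at most one multiple of $h$. The turning points of $I_i$ are the even multiples of $h$ for $e=0$ and the odd multiples for $e=1$, so one of these choices works. If they lie on different legs, take $e=0$ and a position $a$ where the sign vectors differ. This proves the claim, and also injectivity.

If $r$ is odd, then every difference $I_i(v)-I_i(v')$ is odd. Each coordinate thus contributes at least as much to $U$ as it does on an edge. For $r\ge3$, the coordinate from the claim contributes an additional $h^{p(1/\beta-1)}(r^p-1)\ge cr^{p/\beta}$.
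\end{proof}

\subsection{The Extremal Models}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction has positive integer parameters $G,B,J,\ell$, an exponent $\beta\in\{p,q\}$ and an offset $\iota\in\{0,1\}$. They are chosen in Step 4. Put $K=GBJ$, $\Lambda=\log N$ and $\theta=q/p$. Our choices will satisfy
\begin{equation}\label{eqn:size}
K,\ell\ge2,\qquad K\ell^2\le CN/\Lambda^2.
\end{equation}
Fix $C_0\ge1$ such that $|(1+z)^\theta-1|\le C_0|z|$ and $|(1+z)^\theta-1-\theta z|\le C_0z^2$ for $|z|\le1$.

\para{Step 1: The models.}
Index the legs of $T$ by $k=(g,b,u)\in[G]\times[B]\times[J]$. Take $F$ from Lemma~\ref{lem:tree}, and let $n=n_0+2\le C\Lambda^2$. The node sets, with uniform measures, are
\[
X=[n]\times[G]\times\{\pm1\}^B,\qquad Y=[n]\times[G]\times\{\pm1\}^{B\times J}.
\]
To a vertex $v$ of odd depth we attach a function $f_v$ on $X$, and to a vertex of even depth a function $f_v$ on $Y$. At a node with first coordinate $i$, its value is defined as follows.
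\begin{itemize}[leftmargin=*]
\item If $i\le n-2$, the value is $F_i(v)$.
\item If $i=n-1$, the value is $0$ for odd depth and $\iota$ for even depth.
\item If $i=n$, the value is $0$ for $v=o$. For $v\ne o$ on leg $(g,b,u)$, let $\chi(v)=(-1)^{\lfloor j(v)/2\rfloor}$ and set, for odd and even depth respectively,
\[
f_v(n,g',x)=\mathbf 1_{g'=g}\frac{1+\chi(v)x_b}2,\qquad f_v(n,g',y)=\mathbf 1_{g'=g}\frac{1+\chi(v)y_{bu}}2.
\]
\end{itemize}
We identify $v$ with the kernel $R+\lambda f_v$, where $f_v$ is evaluated at the first of the two nodes, and $R,\lambda$ come from Lemma~\ref{lem:rigid}. Let $\Omega_X$ and $\Omega_Y$ be the sets of vertices of odd and even depth. Let $\xi_0$ be uniform on the edges of $T$, viewed as elements of $\Omega_X\times\Omega_Y$. Its marginals are $\nu_X$ and $\nu_Y$. Each leg, without the root, has mass at most $1/K$ under both.

By Lemma~\ref{lem:rigid}, only block diagonal couplings $\pi$ need to be considered, both for $D$ and for $\hD$. Such a coupling induces, on each block $(n,g)$, a coupling $\pi_g$ of the uniform sign vectors $x$ and $y$. Every choice of $\pi_1,\dots,\pi_G$ occurs. For $k=(g,b,u)$, put
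\[
\rho_k=\int x_by_{bu}\,d\pi_g,\qquad\bar\rho_k=\max_{b'}\Big|\int x_{b'}y_{bu}\,d\pi_g\Big|.
\]
Write $\bar\rho(t)=\bar\rho_k$ for $t\neq o$ on leg $k$, and $\bar\rho(o)=0$. The functions $y_{bu}$ are orthonormal in $L^2(\pi_g)$. Bessel's inequality, applied for each $g$ and $b'$, gives $\sum_k\bar\rho_k^2\le GB$. Hence
\begin{equation}\label{eqn:bessel}
\int\bar\rho^2\,d\nu_Y\le1/J.
\end{equation}

Summing over the blocks, we obtain
\[
\dis_p(\pi,s,t)^p=\frac{\lambda^p}n\Big(A^pU(s,t)+\iota+\frac{1+V(s,t)}{2G}\Big).
\]
Here $V=0$ if $t=o$, and $V=1$ if the legs of $s$ and $t$ have different indices $g$. If their legs are $(g,b',u')$ and $(g,b,u)$, then $V=-\chi(s)\chi(t)\int x_{b'}y_{bu}\,d\pi_g$. Put $H(v)=(j(v)-1)_+$. On edges that avoid $o$ we have $\chi(s)\chi(t)=H(s)-H(t)$, and on edges that contain $o$ we have $H(s)=H(t)=0$. Therefore
\begin{equation}\label{eqn:V}
V(s,t)=-\rho_k\big(H(s)-H(t)\big)\ \text{ on the edges of leg }k,\qquad V(s,t)\ge-\bar\rho(t)\ \text{ for all }s,t.
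\end{equation}
Along each leg, $H(s)-H(t)$ takes the values $1$ and $-1$ equally often. Writing $H_k$ for the function equal to $H$ on leg $k$ and zero elsewhere, we conclude that
\begin{equation}\label{eqn:balanced}
\int H_k\,d\nu_X=\int H_k\,d\nu_Y.
\end{equation}

Normalize by setting $Z_0=A^pU_0+\iota+1/(2G)$, $Z=\lambda(Z_0/n)^{1/p}$, $\zeta=1/(2GZ_0)$ and $E=A^p(U-U_0)/Z_0$. Then
\[
Q_\pi(s,t)\coloneqq Z^{-q}\dis_p(\pi,s,t)^q=\big(1+E(s,t)+\zeta V(s,t)\big)^\theta,
\]
and $E=0$ on edges. Using $\xi_0$ and product couplings $\pi_g$ shows that $D\le Z$. In Step 4 we will find $\sigma\in(0,1]$ such that
\begin{equation}\label{eqn:slack}
C_0\zeta\le\tfrac12,\qquad(1+E(s,t))^\theta\ge1+\sigma r\quad\text{whenever $s,t$ are at distance }r\ge3.
\end{equation}

\para{Step 2: A lower bound for the population.}
Fix a block diagonal $\pi$, and abbreviate $z=\zeta\bar\rho(t)$. On the edges of leg $k$, \eqref{eqn:V} gives
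\begin{equation}\label{eqn:taylor}
\big|Q_\pi(s,t)-1+\theta\zeta\rho_k(H(s)-H(t))\big|\le C_0z^2.
\end{equation}
At distance $r\ge3$, we use $1+E-z\ge(1+E)(1-z)$ and \eqref{eqn:slack} to get
\begin{equation}\label{eqn:off}
Q_\pi(s,t)\ge(1+\sigma r)(1-C_0z)\ge1+\frac{\sigma r}2-C_0z\ge1+\frac{\sigma r}4-\frac{C_0^2z^2}\sigma.
\end{equation}
Let $\tilde\rho_k$ be the point of $[-\sigma/4,\sigma/4]$ nearest to $\theta\zeta\rho_k$, so that $|\tilde\rho_k-\theta\zeta\rho_k|\le(\theta\zeta\rho_k)^2/\sigma$. The function $\Phi=\sum_k\tilde\rho_kH_k$ is $(\sigma/4)$-Lipschitz on $T$. By \eqref{eqn:taylor} and \eqref{eqn:off}, all pairs $(s,t)$ satisfy
\[
Q_\pi(s,t)\ge1-\Phi(s)+\Phi(t)-C\zeta^2\bar\rho(t)^2/\sigma.
\]
Integrate against any $\xi\in\coup(\nu_X,\nu_Y)$. The terms involving $\Phi$ cancel by \eqref{eqn:balanced}, and \eqref{eqn:bessel} gives
\begin{equation}\label{eqn:population}
D^q\ge Z^q\Big(1-\frac{C\zeta^2}{\sigma J}\Big).
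\end{equation}

\para{Step 3: An upper bound for the sample.}
For an edge $e$, let $T_e$ be the set of vertices that $e$ separates from the root. Since $T$ is a tree, there is a unique signed measure $\hat\xi$ on its edges with marginals $\hat\nu_X$ and $\hat\nu_Y$. It is given by $\hat\xi(e)=\pm(\hat\nu_X(T_e)-\hat\nu_Y(T_e))$, with the positive sign when the endpoint of $e$ in $T_e$ has odd depth. The same formula, applied to $\nu_X$ and $\nu_Y$, gives $\xi_0(e)\ge1/(2K\ell)$.

Let $\mathcal E$ be the event that both empirical masses of every $T_e$ are within $1/(4K\ell)$ of their means. On $\mathcal E$ we have $0\le\hat\xi\le2\xi_0$, so $\hat\xi$ is a coupling. The means are at most $1/K$. For large $N$, Bernstein's inequality and \eqref{eqn:size} therefore give
\[
\Prob(\mathcal E^c)\le8K\ell\exp\big(-cN/(K\ell^2)\big)\le1/N.
\]

Let $\Delta_k=\int H_k\,d\hat\nu_X-\int H_k\,d\hat\nu_Y$. Define $\pi_g$ by letting $x_b$ be the sign of $\sum_u\Delta_{(g,b,u)}y_{bu}$, with ties broken by independent fair coins. The resulting signs $x_b$ are independent and uniform, as required. For this choice,
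\[
S\coloneqq\sum_k\rho_k\Delta_k=\sum_{g,b}\E_y\Big|\sum_u\Delta_{(g,b,u)}y_{bu}\Big|\in[0,4\ell].
\]
Integrating \eqref{eqn:taylor} against $\hat\xi$ and using \eqref{eqn:bessel}, we find that
\begin{equation}\label{eqn:sample}
\hD^q\le Z^q\big(1-\theta\zeta S+2C_0\zeta^2/J\big)\qquad\text{on }\mathcal E.
\end{equation}

To estimate $\E S$, fix $g,b,y$ and put $\Psi=\sum_uy_{bu}H_{(g,b,u)}$. The $J$ legs involved have total $\nu_X$-mass $1/(GB)$. Conditionally on these legs, $|\Psi|=H$ has variance at least $c\ell^2$. Hence $\operatorname{Var}_{\nu_X}\Psi\ge c\ell^2/(GB)$, while $|\Psi|\le2\ell$. As $GB\le N$, the variable $M=\int\Psi\,d(\hat\nu_X-\nu_X)$ satisfies $\E M^4\le C(\E M^2)^2$. H\"older's inequality then gives
\[
\E|M|\ge c(\E M^2)^{1/2}\ge c\ell/\sqrt{GBN}.
\]
By \eqref{eqn:balanced}, the sum $\sum_u\Delta_{(g,b,u)}y_{bu}$ equals $M$ plus an independent centered variable. Its expected absolute value is thus at least $\E|M|$. Summing over $g,b$ and removing $\mathcal E^c$, we obtain $\E[S\mathbf 1_{\mathcal E}]\ge c\ell\sqrt{GB/N}$ for large $N$.

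Since $D\le Z$, we have $(D-\hD)_+\ge(D^q-\hD^q)/(qZ^{q-1})$. Combining this with \eqref{eqn:population} and \eqref{eqn:sample} yields
\begin{equation}\label{eqn:gain}
\E(D-\hD)_+\ge Z\zeta\bigg(c\,\ell\sqrt{\frac{GB}N}-\frac{C\zeta}{\sigma J}\bigg).
\end{equation}

\para{Step 4: Choice of parameters.}
Let $\omega=2\max\{1,\theta\}$, and put
\[
B=\big\lfloor\min\{\tfrac12\log_2m,\ N\Lambda^{-\omega-13}\}\big\rfloor,\qquad\kappa_0=B/N.
\]
Because $m\le2^N$, we have $\kappa_0\ge\Lambda^{-C}\log m/N$. In both cases below, the bound $\kappa_0\le\Lambda^{-\omega-13}$ ensures that $\ell\ge2$ for large $N$.

\emph{Case 1: $p+2q\le4$.} Take
\[
\beta=p,\quad\iota=1,\quad G=\lceil C_0\rceil,\quad J=\lceil\Lambda^3\kappa_0^{-1/2}\rceil,\quad\ell=\lfloor\Lambda^{-3}\kappa_0^{-1/4}\rfloor.
\]
Then \eqref{eqn:size} holds, and $1\le Z_0\le n$. Hence $c/n\le\zeta\le1/(2C_0)$ and $Z\ge\Lambda^{-C}$. Lemma~\ref{lem:tree} gives $E\ge cr/(n\ell)$ at distance $r\ge3$. Since $r\le4\ell$, condition \eqref{eqn:slack} holds with $\sigma=c/(n\ell)$. The ratio of the negative to the positive term in \eqref{eqn:gain} is at most $Cn/\Lambda^3\le C/\Lambda$. Therefore
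\[
\E(D-\hD)_+\ge\Lambda^{-C}\ell\sqrt{\kappa_0}\ge\Lambda^{-C}\kappa_0^{1/4}.
\]

\emph{Case 2: $p+2q>4$.} Take
\[
\beta=q,\quad\iota=0,\quad J=1,\quad\ell=\big\lfloor(\Lambda^{\omega+4}\kappa_0)^{-q/(p+2q)}\big\rfloor,\quad G=\lceil\Lambda^{\omega+2}\ell^{p/q}\rceil.
\]
Then $G\ell^2\kappa_0\asymp\Lambda^{-2}$, which gives \eqref{eqn:size}. We also have $GA^p\asymp\Lambda^{\omega+2}$. For large $N$, it follows that $A^p\le Z_0\le nA^p$ and $c\Lambda^{-\omega-4}\le\zeta\le C\Lambda^{-\omega-2}$.

Lemma~\ref{lem:tree} gives $E\ge\eps r^{1/\theta}$ at distance $r\ge3$, with $\eps=c/n$. If $\theta\ge1$, then $(1+\eps r^{1/\theta})^\theta\ge1+\eps^\theta r$. If $\theta<1$, the left side is a convex function of $r\geq 0$. Comparison with its values at $0$ and $1$ shows that it is at least $1+c\eps r$ for $r\ge1$. So \eqref{eqn:slack} holds with $\sigma=c\Lambda^{-\omega}$. In the bracket of \eqref{eqn:gain}, the positive term is at least $c/\Lambda$ and the negative term is at most $C/\Lambda^2$ in absolute value. Since $Z\ge\Lambda^{-C}\ell^{-1/q}$, we conclude that
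\[
\E(D-\hD)_+\ge\Lambda^{-C}\kappa_0^{1/(p+2q)}.
\]

In both cases $|X|=nG2^B\le N^2\sqrt m\le m$, which completes the proof.
\end{proof}

\begin{remark}
In Case 2 we have $|Y|=|X|$. When $p+2q>4$, and in particular when $p=q=2$, the exponent is therefore optimal even among models with equally many nodes.
\end{remark}

\section{Convergence Rates for Finite Node Sets}\label{sec:rates}

\subsection{Rates Determined by the Smaller Model}
In this section, constants may also depend on $m$. They do not depend on $\cY$. If $|X|=m$, we regard $\Omega_X$ as a set of $m\times m$ matrices. It always lies in an affine space of dimension $d=m^2$. For random metrics one may take $d=m(m-1)/2$.

\begin{theorem}\label{thm:rates}
Let $\alpha=\min\{p,q,2\}$. Suppose that $|X|=m$ and that $\Omega_X$ lies in an affine subspace of $\R^{m\times m}$ of dimension $d>\max\{4\alpha,\,p+2q\}$. Then, for every model $\cY$,
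\begin{align}
\E\big|\GW(\cX_N,\cY_N)-\GW(\cX,\cY)\big|&\le CN^{-1/d},\label{eqn:rate1}\\
\E\big|\GW(\cX_N,\cY_N)^q-\GW(\cX,\cY)^q\big|&\le CN^{-\alpha/d}.\label{eqn:rate2}
\end{align}
For $d=m^2$, each rate is attained, up to a constant, by a pair of finite-node models that does not depend on $N$.
\end{theorem}

If $\GW(\cX,\cY)>0$, then \eqref{eqn:rate2} also bounds the left side of \eqref{eqn:rate1} by $C\,\GW(\cX,\cY)^{1-q}N^{-\alpha/d}$.

The proof uses the following result for a single cost. Our use of it follows the treatment of semiconcave and H\"older costs in \cite{HSM}.

\begin{lemma}[{\cite[Theorem 2.2]{HSM}}]\label{lem:HSM}
Let $\Gamma:\mathcal S\times\mathcal T\to[0,1]$ be a continuous cost on Polish spaces. Consider the functions $\mathcal S\to[-1,1]$ of the form $s\mapsto\inf_t(\Gamma(s,t)-\psi(t))$. Suppose that the logarithm of their $\eps$-covering number in the uniform norm is at most $K\eps^{-k}$ for $0<\eps\le1$, where $k>2$. Then, for any two marginals, the empirical transport cost has expected absolute error at most $C(K,k)N^{-1/k}$.
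\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Identify the affine subspace isometrically with $\R^d$, so that $\Omega_X$ lies in a cube $\mathcal S$ whose size depends only on $m$. The norm of $L^p(\mu_X\otimes\mu_X)$ is at most the Euclidean norm. For $d>2q$, the expected $q$-Wasserstein distance between a measure on $\mathcal S$ and its empirical measure is at most $CN^{-1/d}$ \cite[Theorem 1]{FG}. The diagonal node coupling thus gives $\mathsf e_N(\cX)\le CN^{-1/d}$. Since $\gamma>1/d$, Theorem~\ref{thm:main} proves \eqref{eqn:rate1}.

We turn to \eqref{eqn:rate2}. The assumptions imply $\gamma'>\alpha/d$, so Lemma~\ref{lem:jensen} and \eqref{eqn:unif2} give $\E(D^q-\hD^q)_+\le CN^{-\alpha/d}$. For the other direction, fix $\pi$ optimal for $D$. Then $\hD^q-D^q\le\hD_\pi^q-D_\pi^q$.

The cost $\Gamma(s,t)=\dis_p(\pi,s,t)^q$ is defined and convex for all $s\in\R^d$. We claim that
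\begin{equation}\label{eqn:second}
0\le\Gamma(s+v,t)+\Gamma(s-v,t)-2\Gamma(s,t)\le C|v|^\alpha\qquad(s\in\mathcal S,\ |v|\le1).
\end{equation}
Let $a=\dis_p(\pi,s,t)$ and $a_\pm=\dis_p(\pi,s\pm v,t)$, so that $|a_\pm-a|\le|v|$. If $a\le|v|$, the middle expression is at most $2(2|v|)^q$. If $a>|v|$, the uniform smoothness of $L^p$ \cite[Section 1.e]{LT} gives $a_++a_--2a\le Ca(|v|/a)^{\min\{p,2\}}$; for $p=1$ this is the triangle inequality. By Taylor's formula,
\[
a_+^q+a_-^q-2a^q\le qa^{q-1}(a_++a_--2a)+Ca^{q-2}|v|^2\le Ca^{q-\alpha}|v|^\alpha.
\]
This proves \eqref{eqn:second}.

Let $\varphi$ be a smooth, even probability density supported in the unit ball. For $0<h\le1$, put $\Gamma_h(s,t)=\int\Gamma(s+hv,t)\varphi(v)\,dv$. The Hessian of $\varphi$ is even and has integral zero. Hence \eqref{eqn:second} gives $|\Gamma_h-\Gamma|\le Ch^\alpha$ and $\|\nabla^2_s\Gamma_h\|\le Ch^{\alpha-2}$ on $\mathcal S$.

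For a small constant $c$, the cost $ch^{2-\alpha}\Gamma_h$ takes values in $[0,1]$, is $1$-Lipschitz in $s$, and has Hessian at most the identity. The functions in Lemma~\ref{lem:HSM} then become concave after subtracting $|s|^2/2$, and they are uniformly bounded and Lipschitz. By Bronshtein's theorem~\cite{Bronshtein}, such a class on a cube has uniform entropy at most $C\eps^{-d/2}$. Since $d>4$, Lemma~\ref{lem:HSM} gives
\[
\E|\hD_\pi^q-D_\pi^q|\le Ch^\alpha+Ch^{\alpha-2}N^{-2/d}.
\]
Taking $h=N^{-1/d}$ proves \eqref{eqn:rate2}.

For sharpness, let $d=m^2$ and apply Lemma~\ref{lem:rigid} with $n=m$ and $G=1$. Take $X=[m]$ and $Y=[m]\times\{0,1\}$, and fix $z\in\{0,1\}$. For $u,v$ uniform on $[0,1]^{m\times m}$, define the random kernels
\[
s(i,i')=R(i,i')+\tfrac\lambda3(1+u_{ii'}),\qquad t\big((i,a),(i',a')\big)=R(i,i')+\tfrac\lambda3\big(1+v_{ii'}+z(a-a')\big).
\]
There is only one block diagonal coupling, and its distortion satisfies
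\[
\dis_p(\pi,s,t)^p=\frac{(\lambda/3)^p}{d}\sum_{i,i'}g_z(u_{ii'}-v_{ii'}),\qquad g_z(w)=\tfrac12|w|^p+\tfrac14|w-z|^p+\tfrac14|w+z|^p.
\]
We have $g_0(w)=|w|^p$, and $g_1(w)\ge g_1(0)+\frac12|w|^{\min\{p,2\}}$ for $|w|\le1$. The coupling $u=v$ is therefore optimal in the population, and
\[
\dis_p(\pi,s,t)^q\ge D^q+c\|u-v\|_\infty^{\alpha_z},\qquad\text{where }\alpha_0=q,\quad\alpha_1=\min\{p,2\}.
\]
By a volume bound, each sampled $u$ is at distance at least $\frac12(2N)^{-1/d}$ from all sampled $v$, with probability at least $1/2$. Hence $\E(\hD^q-D^q)\ge cN^{-\alpha_z/d}$. One of the two choices of $z$ has $\alpha_z=\alpha$, so \eqref{eqn:rate2} is attained. For $z=0$ we have $D=0$. The same volume bound, with $\|\cdot\|_{L^q}\ge\|\cdot\|_{L^1}$, gives $\E\hD\ge cN^{-1/d}$, so \eqref{eqn:rate1} is attained.
\end{proof}

\begin{remark}[Other Estimators]
For $z=0$ and arbitrary laws of $u$ and $v$, the distance $\GW$ in the last construction is a constant multiple of the $q$-Wasserstein distance on $([0,1]^d,\ell^p)$. For $d>2q$, every estimator of the latter has worst-case expected error at least $c(N\log N)^{-1/d}$, by Niles-Weed and Rigollet \cite[Theorem 11]{NWR}. No estimator can therefore improve the exponent $1/m^2$ in \eqref{eqn:rate1}.
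\end{remark}

\subsection{Discussion, Limitations, and Future Work}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case underestimation up to powers of $\log N$ when $N^4\le m\le2^N$. We have not determined those powers, nor the sharp order for smaller $m$. Theorem~\ref{thm:lower} concerns the one-sided bound \eqref{eqn:under}. It does not show that the same remainder is needed in \eqref{eqn:two}, where the sampling error is also present. When $d\le\max\{4\alpha,p+2q\}$, Theorem~\ref{thm:main} still gives a polynomial rate that is uniform in $\cY$, but we do not claim that it is sharp. Finally, all of our results use independent samples and bounded kernels. Extensions to dependent samples would be useful for time-varying networks.

\end{document}
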